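\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{ej}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\pRem}{\mathit{pRem}}

\title[Partial Gr\"obner bases and minimal test families]{Partial Gr\"obner bases
and minimal test families: a correction and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper we revisit the theorem of Blanco and Puerto that identifies the
reduced partial Gr\"obner basis of a family of multiobjective integer linear
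programs with its unique minimal test family. An example with three variables
shows that the theorem is false under its original definitions. We amend the
notions of test family and partial reduction, and prove the theorem for the
amended notions, with no additional hypothesis on the data. The proof consists
in taking the minimal elements of one partial order, and quotes only the
Gordan--Dickson lemma. The resulting basis is a test family in the original
sense, reduces the kernel of the constraint matrix to zero, and leads from any
feasible point to every Pareto-optimal solution. A completion algorithm
computes it.
\end{abstract}

\maketitle

\section{Introduction}

Test sets entered integer programming with the work of Graver \cite{graver}.
They are finite sets of directions that suffice to improve every non-optimal
feasible point, whatever the right-hand side. Conti and Traverso \cite{ct}
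solved integer programs by means of Gr\"obner bases. Thomas \cite{thomas}
described the reduced Gr\"obner basis as the minimal test set obtained by
joining each componentwise minimal non-optimal point to the optimum of its
fiber.

With several objectives a fiber usually has many Pareto-optimal points, and all
of them are wanted. Algebraic approaches include generating functions in fixed
dimension (see \cite{dhk}) and single-objective test sets within the
$\epsilon$-constraint method (see \cite{hju}). Blanco and Puerto \cite{bp}
proposed to extend Thomas's theory itself, and introduced test families and
partial Gr\"obner (p-Gr\"obner) bases for this purpose. Their main result
\cite[Theorem~3.2]{bp} asserts that three objects coincide: the reduced
p-Gr\"obner basis, the unique minimal test family, and an explicit family
$\G_{\prec_C}$ modelled on that of Thomas. The argument goes through maximal
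chains, a connectivity theorem for the fibers, and the independence of
remainders from the order of the chains and from the starting point. We know of
no other proof.

\emph{That theorem cannot be proved as printed, because it is false.}
Example~\ref{ex} has two minimal test families, and $\G_{\prec_C}$ is neither of
them. Moreover, $\G_{\prec_C}$ does not lead from one Pareto-optimal point to
another. The example does not depend on how partial reduction is interpreted.

Our main contribution is a short proof of a corrected statement,
Theorem~\ref{main}. We require a test family to offer a step from every feasible
point \emph{towards each} Pareto-optimal point, and we adapt the reduction and
the explicit family to this requirement. The three objects then coincide for all
the data allowed in \cite{bp}, including programs whose solutions tie in every
objective. The idea is to apply the Gordan--Dickson lemma to pairs (feasible
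point, Pareto-optimal point) instead of dominated points. Chains and polynomials
are not needed, and connectivity becomes a consequence rather than an
ingredient.

The shape of the theorem is due to Blanco and Puerto, and the use of minimal
elements follows Thomas. The conformal order is the one underlying Graver bases.
Asking for a step that approaches a prescribed point is the idea behind
distance-reducing Markov bases (see \cite{ta,ck}). What we add is the order of
Definition~\ref{def:div}, which yields uniqueness and still gives Thomas's basis
for a single generic objective.

Section~\ref{s2} contains the notation, the counterexample and the amended test
families. Section~\ref{s3} proves the main theorem, compares it with the
original one and closes with an example. Section~\ref{s4}, which is not needed
for the main theorem, shows how to compute the basis.

\section{The problem and its test families}\label{s2}

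Let $\N=\{0,1,2,\dots\}$, $A\in\Z^{m\times n}$ and $C\in\N^{k\times n}$. We write
$MIP_{A,C}$ for the family of programs
\[
\min\{Cx : Ax=b,\ x\in\N^n\},\qquad b\in\Z^m,
\]
and call their feasible sets \emph{fibers}. In \cite{bp} the fibers are also
assumed bounded; we use this only where we say so. Inequalities between vectors
are componentwise, $\|\cdot\|$ is the $\ell_1$-norm, and $a^+,a^-\ge0$ are the
positive and negative parts of $a$.

Write $y\prec x$ if $Cy\le Cx$ and $Cy\ne Cx$. Distinct points are
\emph{incomparable} if neither precedes the other. A point $x\in\N^n$ is
\emph{dominated} if $y\prec x$ for some $y$ in its fiber, and
\emph{Pareto-optimal} otherwise. Choosing such a $y$ with $\|Cy\|$ least shows
that every dominated point is dominated by a Pareto-optimal one.

By a \emph{pair} we mean an ordered pair of distinct points of $\N^n$. A pair
$(\alpha,\beta)$ is a \emph{move} if $A\alpha=A\beta$, and an \emph{optimal move}
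if in addition $\beta$ is Pareto-optimal. A move sends any $x\ge\alpha$ to the
point $x-\alpha+\beta$ of the same fiber. In \cite{bp} it is recorded as
$(g,h)=(\alpha-\beta,\alpha)$.

\begin{defi}[Test family, {\cite[Definition~2.1]{bp}}]\label{def:tf}
A finite set $\G$ of moves is a \emph{test family} if:
\begin{enumerate}
\item[(T1)] for each dominated $x$ there is $(\alpha,\beta)\in\G$ such that
$x-\alpha+\beta$ is feasible and dominates $x$;
\item[(T2)] for each Pareto-optimal $x$ and each $(\alpha,\beta)\in\G$, the vector
$x-\alpha+\beta$ is infeasible or incomparable with $x$.
\end{enumerate}
\end{defi}

In \cite{bp} the set $\G$ is listed by its maximal chains, the moves being
compared through $\alpha$. Every finite set can be so listed, and we omit the
chains. Minimality refers to inclusion. The family $\G_{\prec_C}$ of
\cite[(2)]{bp} consists of the optimal moves $(\alpha,\beta)$ in which $\alpha$ is
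componentwise minimal among all dominated points.

\begin{ej}\label{ex}
Let
\[
A=\begin{pmatrix}1&1&1\end{pmatrix},\qquad
C=\begin{pmatrix}1&0&1\\0&1&1\end{pmatrix},
\]
and let $e_1,e_2,e_3$ be the unit vectors. On the fiber of $b$ the two objectives
add up to $b+x_3$, so every point with $x_3=0$ is Pareto-optimal. A point with
$x_3\ge1$ is dominated both by $x-e_3+e_1$ and by $x-e_3+e_2$, and these two
vectors are infeasible when $x_3=0$. Hence
\[
\{(e_3,e_1)\}\qquad\text{and}\qquad\{(e_3,e_2)\}
\]
are test families. Both are minimal, since the empty set violates (T1). Their
union is $\G_{\prec_C}$, which is therefore not minimal. This refutes Theorem~3.2
and Corollary~2.2 of \cite{bp}. Furthermore, no move of $\G_{\prec_C}$ can be made
at $e_1$, so the Pareto-optimal point $e_2$ cannot be reached from $e_1$, contrary
to \cite[Corollary~2.1]{bp}.
\end{ej}

To amend the definition we must say when a move goes towards a given point. The
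\emph{conformal order} on $\Z^d$ is given by $a\sqsubseteq a'$ if each $a_i$ lies
between $0$ and $a'_i$, ends included. In that case $\|a'-a\|=\|a'\|-\|a\|$.

\begin{defi}[Division]\label{def:div}
For nonzero $g,f\in\Z^n$ put
\[
g\sqsubseteq_C f\ :\Longleftrightarrow\
\begin{cases}
Cg\sqsubseteq Cf\ \text{ and }\ Cg\notin\{0,Cf\},&\text{or}\\
Cg=Cf\ \text{ and }\ g\sqsubseteq f.
\end{cases}
\]
A pair $(\alpha,\beta)$ \emph{divides} a pair $(u,v)$ if $\alpha\le u$ and
$\alpha-\beta\sqsubseteq_C u-v$.
\end{defi}

Thus a move dividing $(u,v)$ can be made at $u$, and it covers part of the way to
$v$ without overshooting in any objective. The second line deals with ties.

\begin{defi}[Complete test family]\label{def:ctf}
A \emph{complete test family} is a finite set of optimal moves that contains a
divisor of every optimal move. We denote by $\G^*$ the set of optimal moves that
are divisible by no other optimal move.
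\end{defi}

\begin{lemma}[Gordan--Dickson, see \cite{clo}]\label{dickson}
Every infinite sequence $a_1,a_2,\dots$ in $\N^d$ has indices $i<j$ with
$a_i\le a_j$.
\end{lemma}

Applied to the vectors $(a_i^+,a_i^-)$, this gives the same statement for $\Z^d$
and $\sqsubseteq$. For $f\in\Z^n$ put $\rho(f)=(\|Cf\|,\|f\|)$. Tuples of norms are
always compared lexicographically, so they cannot decrease forever.

\begin{lemma}\label{order}\leavevmode
\begin{enumerate}
\item[(a)] Division is a partial order. Any set of pairs has finitely many minimal
elements, and each of its members is divisible by one of them.
\item[(b)] If $(\alpha,\beta)$ divides $(u,v)$, then
$\rho(u-\alpha+\beta-v)<\rho(u-v)$. If also $v\prec u$, then $\beta\prec\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
Two facts about nonzero $g,f$ are immediate from the definition:
\begin{gather}
g\sqsubseteq_C f\ \Longrightarrow\ Cg\sqsubseteq Cf,\ \text{ and }\ Cg\neq0
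\text{ unless }Cf=0;\label{f1}\\
g\sqsubseteq f,\ \ Cg\sqsubseteq Cf,\ \text{ and }\ Cg\neq0\text{ unless }Cf=0
\ \Longrightarrow\ g\sqsubseteq_C f.\label{f2}
\end{gather}

(a) Let $g\sqsubseteq_C f\sqsubseteq_C e$, so that
$Cg\sqsubseteq Cf\sqsubseteq Ce$. If $Cg=Ce$, the three images are equal and
$g\sqsubseteq f\sqsubseteq e$. Otherwise $Ce\ne0$, and $Cg\neq0$ by \eqref{f1}
used twice. In both cases $g\sqsubseteq_C e$, so division is transitive. It is
clearly reflexive. Passing from $(u,v)$ to a proper divisor strictly decreases
$(\rho(u-v),\|u\|)$. This gives antisymmetry and the existence of minimal divisors
within any set. An infinite set of pairs has an infinite subset on which $C(u-v)$
is always zero or never zero. By Lemma~\ref{dickson} for the vectors
$(u,\,u-v,\,C(u-v))$ and by \eqref{f2}, one pair of that subset divides another.
So the minimal elements are finite in number.

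(b) Let $g=\alpha-\beta$ and $f=u-v$. If $Cg\ne0$, then
$\|C(f-g)\|=\|Cf\|-\|Cg\|<\|Cf\|$. If $Cg=0$, then $Cf=0$ and $g\sqsubseteq f$, so
$C(f-g)=0$ and $\|f-g\|<\|f\|$. Finally, if $Cf$ is nonnegative and nonzero, then
so is $Cg$, by \eqref{f1}.
\end{proof}

Complete test families do the job for which test families were introduced.

\begin{theo}\label{paths}
Let $\G$ be a complete test family and $x\in\N^n$.
\begin{enumerate}
\item[(a)] $\G$ is a test family.
\item[(b)] Each Pareto-optimal point $p$ in the fiber of $x$ is reached from $x$ by
moves of $\G$, along a path on which every objective is monotone. In particular,
if $p\prec x$, no objective increases along the path.
\item[(c)] The Pareto-optimal points in the fiber of $x$ are exactly the
$\prec$-minimal points among those reachable from $x$ by moves of $\G$.
\end{enumerate}
\end{theo}

\begin{proof}
(a) Let $y$ be dominated by a Pareto-optimal point $p$. By Lemma~\ref{order}(b), a
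divisor of $(y,p)$ improves $y$, which gives (T1). No optimal move has
$\alpha\prec\beta$, and no feasible point dominates a Pareto-optimal one, which
gives (T2).

(b) While $x\ne p$, apply to $x$ a member of $\G$ dividing $(x,p)$. The process
ends, by Lemma~\ref{order}(b). By \eqref{f1}, each new objective value lies between
the previous one and the value at $p$.

(c) The reachable points lie in the fiber and include all its Pareto-optimal
points. Every other point is dominated by one of these.
\end{proof}

\begin{remark}
The obvious weaker amendments do not give uniqueness. Take $A=(1\ 1\ 1)$. For
$C=(0\ 1\ 2)$, both $\{(e_2,e_1),(e_3,e_1)\}$ and $\{(e_2,e_1),(e_3,e_2)\}$ are
minimal test families. This is why we admit only optimal moves. For $C$ the
identity matrix, all points are Pareto-optimal, and each of the two cyclic
orientations of the triangle $e_1e_2e_3$ is a minimal set of moves leading from
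any point to any other in its fiber. So mere reachability is not enough. For $C=0$
these two orientations even give monotone paths, so some rule for ties is needed.
\end{remark}

\section{Complete test families and partial Gr\"obner bases}\label{s3}

Let $\G$ be a finite set of moves. A \emph{reduction step} of a pair $(u,v)$ by a
member $(\alpha,\beta)$ of $\G$ is either of the following operations:
\begin{enumerate}
\item[(R1)] if $(\alpha,\beta)$ divides $(u,v)$, replace $u$ by $u-\alpha+\beta$;
\item[(R2)] if $\alpha\le v$ and $\beta\prec\alpha$, replace $v$ by $v-\alpha+\beta$.
\end{enumerate}
Steps are made in any order, until $u=v$ or no step applies. One of the two
eventually happens, because each step decreases $(\|Cv\|,\rho(u-v))$. We denote by
$\pRem((u,v),\G)$ the set of all final differences $u-v$ that can be obtained.
This process replaces \cite[Algorithm~1]{bp}; the two are compared in
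Remark~\ref{rem:red}.

\begin{defi}[Partial Gr\"obner basis, after {\cite[Definition~3.1]{bp}}]
A finite set $\G$ of moves is a \emph{p-Gr\"obner basis} for $MIP_{A,C}$ if, for
every pair $(u,v)$,
\[
u-v\in\operatorname{Ker}(A)\iff \pRem((u,v),\G)=\{0\}.
\]
It is \emph{reduced} if no member admits a reduction step by a different member.
\end{defi}

Since reduction terminates and preserves $Au$ and $Av$, the set $\G$ is a
p-Gr\"obner basis if and only if every move admits a step by some member of $\G$.

\begin{theo}\label{main}
The family $MIP_{A,C}$ has exactly one reduced p-Gr\"obner basis and exactly one
minimal complete test family. Both are equal to $\G^*$.
\end{theo}

\begin{proof}
By Lemma~\ref{order}(a), $\G^*$ is a complete test family. Any complete test
family contains an optimal move dividing a given member of $\G^*$, and that move
can only be the member itself. So $\G^*$ is contained in every complete test
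family, and is the only minimal one.

If $v$ is dominated, choose a Pareto-optimal $p\prec v$ in its fiber. By
Lemma~\ref{order}(b), every divisor $(\alpha,\beta)$ of $(v,p)$ has $\alpha\le v$
and $\beta\prec\alpha$. Conversely, a step (R2) produces a point that dominates
$v$. Hence, for any set $\G$ of moves containing a divisor of every optimal move,
\begin{equation}\label{key}
(u,v)\text{ admits a step (R2) by }\G\iff v\text{ is dominated.}
\end{equation}
Thus $\G^*$ provides a step (R1) for each optimal move and a step (R2) for each
other move, so it is a p-Gr\"obner basis. Its members admit no step (R2), and
none divides another, so it is reduced.

Now let $\G$ be any reduced p-Gr\"obner basis. An optimal move admits no step
(R2), so it has a divisor in $\G$, and \eqref{key} holds for $\G$. No
$(\alpha,\beta)\in\G$ admits a step (R2) by another member. Nor does it admit one
by itself, because $\alpha\le\beta$ gives $C\alpha\le C\beta$, which excludes
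$\beta\prec\alpha$. By \eqref{key}, all members of $\G$ are optimal moves. So $\G$
is a complete test family and contains $\G^*$. A member outside $\G^*$ would admit
a step (R1) by a member of $\G^*$. Therefore $\G=\G^*$.
\end{proof}

We next determine how much of $\G_{\prec_C}$ survives in $\G^*$.

\begin{corollary}\label{compare}
Assume that the fibers are bounded. Then $\G^*$ contains every
$(\alpha,\beta)\in\G_{\prec_C}$ with $\beta\prec\alpha$. If each nonempty fiber has
only one Pareto-optimal point, then $\G^*=\G_{\prec_C}$.
\end{corollary}

\begin{proof}
Let $(\alpha',\beta')\in\G^*$ divide such a move $(\alpha,\beta)$. Then
$\beta'\prec\alpha'\le\alpha$, so $\alpha'=\alpha$ by the minimality of $\alpha$.
By \eqref{f1}, $C\beta\le C\beta'$, and equality holds because $\beta'$ is
Pareto-optimal. Hence $\alpha-\beta'\sqsubseteq\alpha-\beta$. The support of
$\alpha$ is disjoint from those of $\beta$ and $\beta'$, since cancelling a common
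unit vector would give a smaller dominated point. Taking negative parts gives
$\beta'\le\beta$, and boundedness forces $\beta'=\beta$.

Suppose that the optima are unique. Then all members of $\G_{\prec_C}$ have
$\beta\prec\alpha$, so $\G_{\prec_C}\subseteq\G^*$. If $(x,p)\in\G^*$, then $x$ is
dominated, so some $(\alpha,\beta)\in\G_{\prec_C}$ has $\alpha\le x$. The point
$y=x-\alpha+\beta$ satisfies $y=p$ or $p\prec y\prec x$. In both cases
$(\alpha,\beta)$ divides $(x,p)$, and therefore equals it.
\end{proof}

In particular, for a single objective with unique optima, $\G^*$ is the reduced
Gr\"obner basis of \cite{thomas}.

\begin{remark}\label{rem:red}
The elementary step of \cite[Algorithm~1]{bp} applies any available move to a
\emph{leading} point of $\{u,v\}$, that is, one that does not dominate the other.
Repeated freely, such steps can cycle between incomparable points, which is why we
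use (R1) and (R2). Nevertheless, $\G^*$ also brings any two points $u,v$ of a fiber
together by steps of that kind. Fix a Pareto-optimal $p$ in the fiber, and take the
paths from $u$ and from $v$ to $p$ given by Theorem~\ref{paths}(b). While the two
current points differ, one of them is leading and different from $p$, because
$\prec$ is asymmetric and $p$ is not dominated. Advance that point along its path.
The paths are finite, so the two points meet.
\end{remark}

\begin{ej}
For the data of Example~\ref{ex},
\[
\G^*=\{(e_3,e_1),\ (e_3,e_2),\ (e_1,e_2),\ (e_2,e_1)\}.
\]
Indeed, let $(x,p)$ be an optimal move and $f=x-p$. Then $f_3=-f_1-f_2\ge0$ and
$Cf=(-f_2,-f_1)$. If $f_1>0$, then $f_2<0$ and $(e_1,e_2)$ divides $(x,p)$ by
\eqref{f2}. The case $f_2>0$ is symmetric. Otherwise $f_3>0$ and $f_i<0$ for some
$i\in\{1,2\}$, and $(e_3,e_i)$ divides $(x,p)$. None of the four moves divides
another. The last two, absent from $\G_{\prec_C}$, are the ones that travel along
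the Pareto-optimal set.
\end{ej}

\section{Computing the basis}\label{s4}

The definition of $\G^*$ refers to Pareto-optimal points, but they need not be
known in order to compute it. We use the Buchberger-type completion of Pottier
\cite{pottier} and Hemmecke \cite{hemmecke}, and include its standard proof. It is
applied after appending the objective values to each vector, a device familiar
from convex integer minimization (see \cite{how}).

Let $L=\operatorname{Ker}(A)\cap\Z^n$, and write $\widehat f=(f,Cf)$ for $f\in L$.
To \emph{shorten} $r\in L$ by a set $S\subseteq L\setminus\{0\}$, replace $r$ by
$r-s$ for as long as some $s\in S$ has $\widehat s\sqsubseteq\widehat r$. Each
replacement lowers $\|\widehat r\|$ by exactly $\|\widehat s\|$.

\begin{algo}\label{alg}
The input consists of $A$ and $C$.
\begin{description}
\item[\textsc{Step 1}] Let $S$ consist of a lattice basis of $L$ and its negatives.
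\item[\textsc{Step 2}] For each choice of $s,s'\in S$ not yet treated, shorten
$s+s'$ by $S$. If the result $r$ is nonzero, add $r$ and $-r$ to $S$.
\item[\textsc{Step 3}] Let $\HH=\{(s^+,s^-):s\in S\}$, and let $\HH'$ be the set of
its members that admit no step (R2) by $\HH$. Output the members of $\HH'$ that
are divisible by no other member of $\HH'$.
\end{description}
\end{algo}

\begin{theo}
Algorithm~\ref{alg} terminates, $\HH$ is a p-Gr\"obner basis, and the output is
$\G^*$.
\end{theo}

\begin{proof}
The successive nonzero results of Step~2 satisfy
$\widehat r_i\not\sqsubseteq\widehat r_j$ for $i<j$, so there are finitely many of
them by Lemma~\ref{dickson}. At the end, each $s+s'$ with $s,s'\in S$ is a possibly
empty sum of elements $t_l\in S$ with
$\sum_l\|\widehat t_l\|=\|\widehat s+\widehat s'\|$.

Let $(u,v)$ be a move and $f=u-v$. Write $f=\sum_j s_j$ with $s_j\in S$,
repetitions allowed, and $\sum_j\|\widehat s_j\|$ least. If two of the
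$\widehat s_j$ had opposite signs in some coordinate, rewriting their sum as above
would lower the total. Hence $\widehat s_j\sqsubseteq\widehat f$ for all $j$.
Choose a summand $s$, with $Cs\ne0$ if $Cf\ne0$. Then $s\sqsubseteq_C f$ by
\eqref{f2}, while $s^+\le f^+\le u$ and $s^-\le f^-\le v$. So $(s^+,s^-)$ divides
$(u,v)$, and $\HH$ is a p-Gr\"obner basis.

If $v$ is Pareto-optimal, so is $s^-$, since a point $y$ dominating $s^-$ would
give the point $v-s^-+y$ dominating $v$. By \eqref{key}, $\HH'$ is the set of
optimal moves in $\HH$, so it is a complete test family. It therefore contains
$\G^*$, and its minimal elements are exactly the members of $\G^*$.
\end{proof}

Once $\G^*$ is known, Theorem~\ref{paths}(c) gives the whole Pareto-optimal set of
any bounded fiber by a finite search from one feasible point. The basis may be
larger than $\G_{\prec_C}$, and we make no claim about running times. The S-vector
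criterion \cite[Theorem~3.3]{bp} and the algorithms based on it are neither used
nor established here.

\end{document}
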